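# Distribution-free reliability acceptance sampling plans under failure-triggered step stress and the general cumulative exposure model

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially accelerated life test can decide on a lot in a time much shorter than the required life. Existing plans do so by assuming a lifetime family or a fixed relation between the lifetimes at the two stresses. We show that neither is needed. We assume only the cumulative exposure model, with two unknown and unrelated continuous, strictly increasing life distributions, and we allow the stress to change at the instant of a failure. The proposed plan ages the items at high stress and returns briefly to normal stress after each failure. Its consumer's risk for a quantile requirement is bounded explicitly for every sample size $n$. For a fixed total time on test at normal stress, a plan of this kind has exactly the operating characteristic of the classical exponential plan when the life is exponential. It accepts no other lot with the same mean life (or prescribed quantile) more often, up to an error that vanishes uniformly as $n\to\infty$. For quantile requirements and normal-stress time on test $o(n)$, we obtain two sharp limits over all adaptive plans with a common stress: the least time on test as the consumer's risk tends to zero, and the least consumer's risk with $k$ returns to normal stress.

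## Abbreviation & Notation

| | |
|---|---|
| CEM | cumulative exposure model |
| PALT | partially accelerated life test |
| RASP | reliability acceptance sampling plan |
| TTT | total time on test accumulated at normal stress |
| $F_0,F_1$ | life distributions at normal and high stress |
| $Q_0,Q_1$ | their quantile functions |
| $n$ | sample size |
| $W$ | budget, an upper bound on the TTT |
| $L,\ \xi$ | rejectable and acceptable values of the $p$-quantile of life |
| $\alpha,\ \beta$ | producer's and consumer's risks |
| $G_c(x)$ | probability that a Poisson variable with mean $x$ is at most $c$ |

## 1. Introduction

A reliability acceptance sampling plan (RASP) often has to certify a life of years by a test of weeks. For exponential lifetimes this is possible because only the total time on test matters, so that many items can replace a long duration. Classical plans and Bayesian plans, such as those of Lin et al. [10], rest on this fact. Zelen and Dannemiller [17] showed that exponential plans can be badly misleading for items that wear out. Barlow and Proschan [4] studied them under monotone failure rates, and Barlow and Gupta [3] constructed plans under shape restrictions of that kind. Without such restrictions, a short test at normal stress cannot exclude that the items fail soon after it ends.

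The usual remedy is acceleration. DeGroot and Goel [7] studied the partially accelerated life test (PALT), which uses both normal and high stress and has an unknown constant acceleration factor. Shaked and Singpurwalla [13] and Hu et al. [9] allowed an unknown baseline distribution but kept a structural link between the stresses. Xiong and Milliken [16] changed the stress at failure times, and Wang et al. [15] compared step-down with step-up tests, both in parametric models. Escobar and Meeker [8] note that extrapolation from accelerated tests generally calls for a fully parametric model. The cumulative exposure model (CEM) of Sedyakin [12] and Nelson [11], in its general form, imposes no relation between the life distributions at different constant stresses. It has therefore served mainly as a starting point for narrower models; see Bagdonavičius and Nikulin [2].

Recently, Das and Pradhan [6] proposed a RASP in which the number of failures decides whether the stress is raised. Their loss is motivated by the probability of failure before a required life $L$. For exponential lifetimes with an unknown acceleration factor, they found that this feedback saves a fraction of one percent of the Bayes risk of the conventional step-stress plan. They left other distributions and more stages for future work.

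We show that feedback from failures has a much larger use: it makes a short test valid under the general CEM alone. For continuous, strictly increasing life distributions, we prove the following.

1. An explicit plan has a finite-sample bound on the consumer's risk for a quantile requirement, valid for all lots (Theorem 3.2).
2. As $n\to\infty$, the consumer's protection of every exponential plan with fixed time on test can be extended to all life distributions, with no additional time on test at normal stress. This holds for the mean life and for any quantile (Theorem 4.1).
3. For a reference quality with a continuous hazard rate, we find the asymptotically least time on test over all adaptive plans, when $\beta\to0$ and $\log(1/\beta)=o(n)$ (Theorem 5.1).
4. With $k$ returns to normal stress, and a time on test that diverges but is $o(n)$, the least consumer's risk tends to $(1-\alpha)(L/\xi)^k$ (Theorem 5.2).

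The idea resembles the period life table of demography, which assembles a lifetime from short observations at many ages. Here high stress supplies the ages, and the failure count reveals which age has been reached. We know of no earlier plan that certifies life beyond the test duration under the general CEM alone.

Section 2 describes the model. The plan and its consumer's risk are given in Section 3. Section 4 treats the operating characteristic and the Bayes risk, and Section 5 treats optimality. Section 6 gives numerical comparisons and Section 7 concludes. The longer proofs are in the appendices.

## 2. Model and Assumptions

A *lot* is a pair $(F_0,F_1)$ of distribution functions that vanish at $0$ and are continuous and strictly increasing on $[0,\infty)$. Write $Q_s=F_s^{-1}$.

Under the CEM, the remaining life depends only on the current stress and the current population fraction failed. We call this fraction the *damage* $u(t)$. It starts at $0$, and during a period at stress $s$ that begins at time $t_0$,
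$$u(t)=F_s\big(Q_s(u(t_0))+t-t_0\big).$$
The $n$ items have independent uniform thresholds $U_1,\dots,U_n$, and item $i$ fails when the damage reaches $U_i$. The ordered thresholds are $U_{(1)}<\dots<U_{(n)}$, with $U_{(0)}=0$. The model of [6] is the case in which $F_0$ is exponential and $Q_1=Q_0/\phi$. Here the acceleration factor may vary with damage in any unknown way.

A *plan* chooses the stress, the stopping time and the decision from the observed past and independent randomization. As in [6], all survivors share one stress, and no item is withdrawn or replaced. Stress changes are instantaneous and finite in number. A change from high to normal stress is a *step-down*. The TTT is the integral of the number of survivors over the periods at normal stress. A plan has *budget* $W$ if its TTT never exceeds $W$.

Fix $p\in(0,1)$ and $L>0$. A lot is *bad* if $F_0(L)\ge p$, that is, if $Q_0(p)\le L$. The consumer's risk is the supremum of the acceptance probability over all bad lots.

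Acceptable quality is described by a reference life distribution $F_*$ with quantile function $Q_*$ and $\xi=Q_*(p)>L$. Its hazard rate is assumed continuous on $[0,\xi]$ and positive on $(0,\xi]$. A lot is *good* if
$$Q_0(v)-Q_0(u)\ge Q_*(v)-Q_*(u)\qquad\text{for }0\le u<v\le p .$$
Within the scale family of $F_*$, this says that the scale is at least that of $F_*$. The producer's risk is the supremum of the rejection probability over all good lots. In both risks $F_1$ is arbitrary.

**Proposition 2.1.** *Suppose that a plan spends at most a time $T<L$ at normal stress. Suppose also that it either never steps down or follows a stress schedule fixed in advance. Then its risks satisfy $\alpha+\beta\ge1$.*

**Proof:** Choose $F_0$ equal to $F_*$ on $[0,T]$ with $F_0(L)=p$. With the same thresholds, the good lot $(F_*,F_1)$ and the bad lot $(F_0,F_1)$ give the same data until the first step-down. This settles the first case. In the second case let $F_1$ be exponential with rate tending to infinity. Then the probability that any item is still on test at the first step-down tends to zero. $\square$

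In particular, the plan of [6] with $t_2<L$ has no distribution-free power. Both feedback and a step-down are needed.

## 3. Probe plans and consumer's risk

### 3.1. The plan

Fix $r<n$ and positive rates $\gamma_0,\dots,\gamma_{r-1}$. Draw independent exponential variables $V_j$ with rates $\gamma_j$.

**Algorithm A (probe plan).** For $j=0,\dots,r-1$:

1. At the $j$th failure (at the start, if $j=0$), set the stress to normal.
2. If the next failure occurs within time $V_j$, put $I_j=1$.
3. Otherwise put $I_j=0$, and apply high stress until the next failure.

At the $j$th failure the damage is $U_{(j)}$, whatever stresses were used. Hence
$$I_j=\mathbf 1\{S_j\le V_j\},\qquad S_j=Q_0(U_{(j+1)})-Q_0(U_{(j)}). \tag{1}$$
The $S_j$ are the times between failures in the full-length test at normal stress, which is never run. Given the thresholds, the $I_j$ are independent with means $e^{-\gamma_jS_j}$, and $F_1$ does not appear.

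The time at normal stress is at most $\sum_jV_j$. The time at high stress is at most $Q_1(U_{(r)})$, the duration of a purely accelerated test stopped at the $r$th failure.

### 3.2. An inequality for runs

A bad lot may have an arbitrarily irregular hazard rate, for example one that vanishes on a fine comb of ages. The next lemma controls all such lots together.

Let $\Pi$ be a Poisson process of rate $\nu$ on $[0,q]$. Let $\Sigma$ be an independent Poisson process there, with a finite atomless mean measure $\Gamma$. Let $\mathcal N$ be the set of $u$ such that no point of $\Sigma$ lies between $u$ and the last point of $\Pi$ strictly before $u$ (or $0$, if there is none).

In the application, $\Pi$ represents failures, $\Sigma$ represents the ends of probes, and $\mathcal N$ is the damage traversed at normal stress. The size of $\Pi\cap\mathcal N$ is a version of the runs statistic of Wald and Wolfowitz [14].

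**Lemma 3.1.**

*(i) Given $\mathcal N$, the set $\Pi\cap\mathcal N$ is a Poisson process of rate $\nu$ on $\mathcal N$.*

*(ii) Let $z\ge0$ be bounded and measurable. Let $g>0$ be Lipschitz, with $|g'|\le\kappa g$ and $\kappa<\nu$. Then*
$$E\exp\Big(-\nu\int_{\mathcal N}z\,du\Big)\le\exp\left\{-\frac{\nu(\nu-\kappa)\big(\int_0^q\sqrt{zg}\,du\big)^2}{\int_0^q g\,d\Gamma+\nu\int_0^q g(1+z)\,du}\right\}. \tag{2}$$

**Proof:** See Appendix A. $\square$

The bound involves the unknown measure $\Gamma$ through a single integral.

### 3.3. Consumer's risk for every sample size

**Theorem 3.2.** *Run Algorithm A with $\gamma_j=\gamma$, and accept if $\sum_jI_j\le c$. Put $m=-(n-r)\log(1-p)$. The expected time at normal stress is at most $r/\gamma$, and every bad lot satisfies*
$$P(\text{accept})\le P\{\mathrm{Bin}(n,p)>r\}+\inf_{0<z<1}(1-z)^{-c}\exp\Big\{-\frac{zm^2}{\gamma L+(1+z)m}\Big\}. \tag{3}$$

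**Proof:** Use the scale $y=-\log(1-u)$, and put $y_p=-\log(1-p)$. After $j$ thresholds, the next one arrives at rate $n-j$. For $j\le r$, retain the $(j+1)$th threshold with probability $(n-r)/(n-j)$. After the $(r+1)$th threshold, continue with an independent Poisson process of rate $n-r$. The resulting process $\Pi$ has constant intensity $\nu=n-r$, so it is Poisson.

Let $\Sigma$ be an independent Poisson process with mean measure $\gamma\,dQ_0$, carried to this scale. By (1), we may take $I_j$ to be the indicator that $\Sigma$ has no point between the $j$th and $(j+1)$th thresholds.

Now restrict both processes to $[0,y_p]$, where $\Sigma$ has total mean $\gamma Q_0(p)\le\gamma L$. If at most $r$ thresholds lie in this interval, each point of $\Pi\cap\mathcal N$ is the $(j+1)$th threshold for some $j<r$ with $I_j=1$. So $D=\#(\Pi\cap\mathcal N)$ is then at most $\sum_jI_j$. By Markov's inequality and Lemma 3.1(i),
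$$P(D\le c)\le(1-z)^{-c}E(1-z)^D=(1-z)^{-c}Ee^{-\nu z|\mathcal N|},$$
where $|\mathcal N|$ is Lebesgue measure. Apply (2) with $g=1$ and $\kappa=0$. $\square$

## 4. Operating characteristic and Bayes risk

### 4.1. The exponential distribution is asymptotically least favourable

Fix one of the two quality indices
$$\lambda(F_0)=\frac{-\log(1-p)}{Q_0(p)}\qquad\text{or}\qquad\lambda(F_0)=\frac1{\text{mean of }F_0}.$$
In each case $\lambda(F_0)$ is the failure rate of the exponential distribution of the same quality. The classical exponential plan accumulates TTT $W$ and accepts if at most $c$ items fail. For exponential life with rate $\lambda$, it accepts with probability $G_c(\lambda W)$.

**Theorem 4.1.** *Fix $W>0$, an integer $c\ge0$ and $\varepsilon>0$. For every sufficiently large $n$ there is a plan with budget $W$ such that:*

*(i) if $F_0$ is exponential with rate $\lambda$, then $P(\text{accept})=G_c(\lambda W)$ for every $F_1$;*

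*(ii) for every lot, $P(\text{accept})\le G_c\big(\lambda(F_0)W\big)+\varepsilon$.*

*The plan is Algorithm A followed by a final period at normal stress. Its total duration at normal stress is $O(1/n)$.*

**Proof:** See Appendix B. $\square$

The probes measure an average of the normal-stress hazard rate over damage levels. The index $\lambda(F_0)$ is the corresponding harmonic average, which cannot be larger. Lemma 3.1 makes this comparison valid without any smoothness.

### 4.2. Bayes risk

Let $\lambda$ have a prior on $(0,\infty)$. As in [6], acceptance costs $h(\lambda)$ and rejection costs $C_r$. We take $h$ nonnegative, increasing and integrable. The decision part of the Bayes risk of the best exponential plan with TTT $W$ is
$$R_{\exp}(W)=\min_{c\in\{-1,0,1,\dots,\infty\}}E\big[h(\lambda)G_c(\lambda W)+C_r\{1-G_c(\lambda W)\}\big].$$

For any plan, let $A^+(\lambda)$ be the supremum of its acceptance probability over all lots with $\lambda(F_0)\ge\lambda$. Let $A^-(\lambda)$ be the infimum over lots whose $F_0$ is exponential with rate at most $\lambda$. Define
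$$R=E\big[\min(h,C_r)+(h-C_r)^+A^+(\lambda)+(C_r-h)^+\{1-A^-(\lambda)\}\big].$$
This risk charges wrong acceptance under the worst life distribution, and wrong rejection under the nominal exponential model.

**Corollary 4.2.** *The infimum of $R$ over all plans with $n$ items and budget $W$ tends to $R_{\exp}(W)$ as $n\to\infty$.*

**Proof:** Let $F_0$ and $F_1$ be exponential with rates $\lambda$ and $1$. Any plan with budget $W$ can then be simulated from a Poisson process of rate $\lambda$ on $[0,W]$ and independent randomization. The count of this process is sufficient and has a monotone likelihood ratio, so the Bayes rule is a threshold rule. Hence $R\ge R_{\exp}(W)$.

Conversely, Theorem 4.1 with the minimizing $c$ gives $R\le R_{\exp}(W)+\varepsilon Eh$. If that $c$ is $-1$ or $\infty$, no test is needed. $\square$

## 5. Optimal plans

We return to the good and bad lots of Section 2.

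### 5.1. Least time on test

For $0\le u\le p$, let $a(u)$ be the hazard rate of $F_*$ at age $Q_*(u)$. Put
$$\ell(a,b)=b-a-a\log(b/a),\qquad \ell(0,b)=b.$$
For $\eta>0$, let $b_\eta(u)>a(u)$ solve $\ell(a(u),b_\eta(u))=\eta$. Define $\eta_*$ by
$$\int_0^p\frac{du}{(1-u)\,b_{\eta_*}(u)}=L. \tag{4}$$
As $\eta$ increases from $0$ to $\infty$, the integral decreases continuously and strictly from $\xi$ to $0$. So $\eta_*$ exists and is unique.

**Theorem 5.1.** *Fix $\alpha\in(0,1)$, and let $\beta_n\to0$ with $\log(1/\beta_n)=o(n)$. Let $W_n^*$ be the infimum of the budgets of plans with $n$ items, producer's risk at most $\alpha$ and consumer's risk at most $\beta_n$. Then*
$$W_n^*\sim\frac{\log(1/\beta_n)}{\eta_*}.$$
*Probe plans attain this rate. The lower bound holds even if $F_1$ is a known exponential distribution.*

**Proof:** See Appendix C. $\square$

If $F_*$ is exponential with rate $\lambda_0$, then $\eta_*=\ell(\lambda_0,\lambda_1)$ with $\lambda_1=-\log(1-p)/L$. This is the exponent of the Neyman–Pearson test between the two exponential distributions. In that case, protection against all bad lots costs nothing in the exponent.

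### 5.2. Least number of step-downs

A probe plan changes the stress often. The next theorem gives the exact limiting value of each step-down.

**Theorem 5.2.** *Fix $\alpha\in(0,1)$ and an integer $k\ge0$, and let $W_n\to\infty$ with $W_n=o(n)$. Consider the plans with $n$ items, budget $W_n$, at most $k$ step-downs and producer's risk at most $\alpha$. The infimum of their consumer's risks tends to*
$$(1-\alpha)\,(L/\xi)^k .$$

**Proof:** See Appendix D. $\square$

The limit depends on the reference distribution only through the discrimination ratio $\xi/L$.

## 6. Numerical study and comparisons

Take $p=0.1$ and $c=0$, with a target consumer's risk of $0.1$. Table 1 evaluates (3) as $z\uparrow1$, using the Chernoff bound for the binomial term. The last column is the duration of the zero-failure exponential plan, whose risk is $0.1$ only under the exponential assumption.

**Table 1.** Probe plans compared with the exponential plan.

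| $n$ | $r$ | $\gamma L$ | Bound on consumer's risk | Bound on mean time at normal stress | Exponential plan |
|---|---|---|---|---|---|
| 200 | 32 | 89 | 0.099 | $0.36L$ | $0.109L$ |
| 1000 | 130 | 3250 | 0.094 | $0.040L$ | $0.022L$ |
| 10000 | 1110 | 370000 | 0.096 | $0.0030L$ | $0.0022L$ |

The time at high stress is additional. Each exponential plan in the table accepts some bad lots with probability arbitrarily close to one.

For Theorem 5.2, take $\xi/L=2$ and $\alpha=0.1$. The limiting consumer's risk is $0.9$ with no step-down, $0.1125$ with three, and $0.05625$ with four. For a target of $0.1$, four step-downs are therefore necessary and sufficient in the limit.

## 7. Conclusion

Under the general CEM, a test with failure-triggered step-downs can certify a life far beyond its time at normal stress. It needs no lifetime family and no acceleration law. For large samples it reproduces the guarantees of exponential plans at the same TTT. For quantile requirements, Theorems 5.1 and 5.2 give the limits that no adaptive plan with a common stress can improve.

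The guarantees do rely on the CEM, so they do not cover damage caused by the stress changes themselves. The plans destroy about a fraction $p$ of the sample for a quantile, and most of the sample for the mean. We have not optimized the costs of items and stress changes. The joint trade-off between $k$ and $W$ when both grow is also left open.

## Appendix A. Proof of Lemma 3.1

(i) The indicator of $\mathcal N$ starts at $1$. It is set to $0$ just after each point of $\Sigma$, and to $1$ just after each point of $\Pi$. Take two Poisson processes $\Pi_0,\Pi_1$ of rate $\nu$, independent of each other and of $\Sigma$. Construct $\Pi$ by using $\Pi_i$ while the indicator equals $i$. This choice is predictable, so $(\Pi,\Sigma)$ has the required law. The set $\mathcal N$ depends only on $(\Pi_0,\Sigma)$, and $\Pi\cap\mathcal N=\Pi_1\cap\mathcal N$.

(ii) Put
$$Z(u)=\exp\Big(-\nu\int_{\mathcal N\cap[0,u]}z\Big),\qquad H(u)=EZ(u),\qquad H_1(u)=E[Z(u);\,u\in\mathcal N].$$
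Compensating the jumps of the indicator and taking expectations gives
$$dH=-\nu zH_1\,du,\qquad dH_1=\nu(H-H_1)\,du-\nu zH_1\,du-H_1\,d\Gamma .$$
Both functions are continuous and of bounded variation. Also $H_1(u)\ge\exp(-\Gamma[0,q]-\nu\int_0^qz)>0$. So the Riccati variable $x=H_1/H$ lies in $(0,1]$, has $x(0)=1$, and satisfies
$$d\log x=\nu\Big(\frac1x-1-z+zx\Big)du-d\Gamma,\qquad -\log H(q)=\nu\int_0^qzx\,du. \tag{A.1}$$

Integration by parts and $0\le\log(1/x)\le1/x$ give
$$\int_0^qg\,d\log x=g(q)\log x(q)-\int_0^qg'\log x\,du\le\kappa\int_0^q\frac gx\,du .$$
Multiply the first equation of (A.1) by $g$, integrate, and drop the nonnegative term $zx$. This yields
$$(\nu-\kappa)\int_0^q\frac gx\,du\le\int_0^qg\,d\Gamma+\nu\int_0^qg(1+z)\,du .$$
By the Cauchy–Schwarz inequality, $\int zx\ge(\int\sqrt{zg})^2/\int(g/x)$. The second equation of (A.1) now gives (2). $\square$

## Appendix B. Proof of Theorem 4.1

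### B.1. Probe plans with varying rates

Fix $q\in(0,1)$ and a positive Lipschitz function $\tau$ on $[0,q]$. For $s>0$, consider Algorithm A with
$$r=\lfloor nq\rfloor,\qquad \gamma_j=\frac{n^2}{s\,\tau(j/n)}. \tag{B.1}$$
Its TTT is at most $\sum_j(n-j)V_j$. Moreover,
$$\frac1s\sum_{j<r}(n-j)V_j\longrightarrow\int_0^q(1-u)\tau(u)\,du\quad\text{in probability}, \tag{B.2}$$
because the mean is a Riemann sum and the variance is $O(1/n)$. The law of the left side depends neither on $s$ nor on the lot.

**Lemma B.1.** *Fix $\delta\in(0,q)$. Let $\Pi,\Sigma,\mathcal N$ be as in Lemma 3.1 on $[0,q-\delta]$, with*
$$\nu=(1-\delta)n,\qquad\Gamma(du)=\frac{(1+\delta)n^2}{s\,\tau(u)}\,Q_0(du).$$
*There are $c_0>0$ and $n_0$, depending only on $(q,\tau,\delta)$, such that for $n\ge n_0$ these processes can be coupled with the plan as follows. Outside an event of probability at most $e^{-c_0n}$, each $x\in\Pi\cap\mathcal N$ equals $U_{(j+1)}$ for some $j<r$ with $I_j=1$ and $|x-j/n|\le\delta$.*

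**Proof:** Choose $\delta'\in(0,\delta/2)$ such that $\tau(u)\le(1+\delta)\tau(v)$ whenever $|u-v|\le2\delta'$. Extend $(U_i)$ to an infinite independent sequence. Let $N$ be an independent Poisson variable with mean $\nu$, and put $\Pi=\{U_1,\dots,U_N\}\cap[0,q-\delta]$.

Consider the event
$$N\le n,\qquad\max_{j\le n}|U_{(j)}-j/n|\le\delta'.$$
Its complement has exponentially small probability, by the Poisson tail bound and the Dvoretzky–Kiefer–Wolfowitz inequality. On this event, for large $n$, we have $U_{(r)}>q-\delta$. Every point of the $j$th gap $(U_{(j)},U_{(j+1)}]$ is also within $2\delta'$ of $j/n$.

So if the $j$th gap lies in $[0,q-\delta]$, its $\Gamma$-measure is at least $\gamma_jS_j$. Given the thresholds and $N$, these gaps are free of $\Sigma$ independently, with probabilities at most $e^{-\gamma_jS_j}$. By (1), we can couple so that $I_j=1$ whenever the $j$th gap is free of $\Sigma$. Each point of $\Pi\cap\mathcal N$ is the right end of such a gap. $\square$

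### B.2. The plan and its acceptance probability

For the quantile, put $K(u)=\mathbf 1\{u<p\}$. For the mean, put $K(u)=1-u$ and read $p=1$ below. In both cases
$$\lambda(F_0)=\frac{K_0}{\int K\,dQ_0},\qquad K_0=\int_0^1\frac{K(u)}{1-u}\,du .$$
Let $\rho(q)=K_0^{-1}\int_0^qK(u)(1-u)^{-1}du$. It is less than $1$ for $q<p$, and tends to $1$ as $q\uparrow p$. Choose $q<p$ so that
$$G_c(\rho(q)^2x)\le G_c(x)+\varepsilon/3\qquad\text{for all }x\ge0. \tag{B.3}$$

Use (B.1) with $s=1$ and
$$\tau(u)=\frac{WK(u)}{K_0(1-u)^2}.$$
After the $r$th failure, remain at normal stress. At any stage, reject at the $(c+1)$th normal-stress failure, and accept if the TTT reaches $W$ first. When $n-r>c$, one of these happens by the last failure. At least $n-r-c$ items are on test throughout, so the duration at normal stress is at most $W/(n-r-c)=O(1/n)$.

**Part (i).** If $F_0$ is exponential, normal-stress failures have intensity $\lambda$ per unit of TTT at every damage level. On the TTT clock they therefore form a Poisson process until the test stops.

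**Part (ii).** The limit in (B.2) is $\rho(q)W<W$. Hence, outside an event of probability $o(1)$, acceptance implies $\sum_jI_j\le c$. Lemmas B.1 and 3.1(i) give, uniformly over lots,
$$P(\text{accept})\le E\,G_c(\nu|\mathcal N|)+o(1).$$

Fix $\lambda>0$, and consider the lots with $\lambda(F_0)\ge\lambda$. Take $g=K\tau$ on $[0,q-\delta]$. Then
$$\int g\,d\Gamma\le\frac{(1+\delta)n^2K_0}{\lambda},\qquad\Big(\int\sqrt g\,du\Big)^2=WK_0\,\rho(q-\delta)^2 .$$
For each constant $z>0$, inequality (2) gives, uniformly over these lots,
$$Ee^{-z\nu|\mathcal N|}\le e^{-zx_\delta+o(1)},\qquad x_\delta=\frac{(1-\delta)^2}{1+\delta}\,\rho(q-\delta)^2\lambda W .$$
Thus $P\{\nu|\mathcal N|\le(1-\delta)x_\delta\}\le e^{-z\delta x_\delta+o(1)}$. Since $z$ is arbitrary, this probability tends to zero uniformly. Letting $\delta\downarrow0$ and using (B.3),
$$\limsup_{n\to\infty}\ \sup_{\lambda(F_0)\ge\lambda}P(\text{accept})\le G_c(\lambda W)+\varepsilon/3 . \tag{B.4}$$

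For $\lambda=0$, (B.4) is trivial. Choose $0=\lambda_0<\dots<\lambda_M<\lambda_{M+1}=\infty$ such that $G_c(\lambda W)$ falls by at most $\varepsilon/3$ between consecutive points. Applying (B.4) at $\lambda_0,\dots,\lambda_M$ proves (ii) for all large $n$. $\square$

## Appendix C. Proof of Theorem 5.1

Write $b=b_{\eta_*}$ and $f(u)=(1-u)a(u)$, so that $dQ_*=du/f$. The functions $a$ and $b$ are continuous on $[0,p]$, with $b>a$ and $b\ge\eta_*$.

### C.1. Upper bound

**Choice of the plan.** For $q\le p$ and functions $\tau>0$, $w\ge0$, define
$$A=\frac1L\Big(\int_0^q\sqrt{(1-e^{-w})\tau}\,du\Big)^2,\qquad B=\int_0^qw\tau f\,du,\qquad C=\int_0^q(1-u)\tau\,du .$$
First take $q=p$, $w=\log(b/a)$ and $\tau=\{(1-u)^2b(b-a)\}^{-1}$. By (4),
$$A=L=\int_0^p(1-u)\tau\,(b-a)\,du,$$
and hence $A-B=\int_0^p(1-u)\tau\,\ell(a,b)\,du=\eta_*C$.

Fix $\eta\in(0,\eta_*)$. Truncate $w$ at a high level, approximate $\tau$ uniformly, and reduce $q$ slightly. By dominated convergence we obtain $q<p$, a bounded continuous $w\ge0$, a positive Lipschitz $\tau$, and $\varepsilon>0$ such that
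$$A-B-2\varepsilon>\eta\,(C+\varepsilon). \tag{C.1}$$

Put $W=\log(1/\beta_n)/\eta$ and $s=W/(C+\varepsilon)$. Then $s\to\infty$ and $s=o(n)$. Run the plan (B.1), and reject if the TTT reaches $W$ before the $r$th failure. Otherwise accept if and only if
$$Y=\sum_{j<r}w(j/n)I_j\le s(B+\varepsilon).$$

**Consumer's risk.** Let $w_\delta(x)=\min\{w(v):v\in[0,q],\ |v-x|\le\delta\}$. By Lemma B.1, outside an event of probability at most $e^{-c_0n}$,
$$Y\ge Y'=\sum_{x\in\Pi\cap\mathcal N}w_\delta(x).$$
Apply Lemma 3.1 with $z=1-e^{-w_\delta}$ and $g=\tau$. By part (i), $Ee^{-Y'}$ is the left side of (2). For a bad lot, $\int g\,d\Gamma\le(1+\delta)n^2L/s$. The other term in the denominator of (2) is $O(n)=o(n^2/s)$.

So for small fixed $\delta$ and large $n$, every bad lot has $Ee^{-Y'}\le e^{-s(A-\varepsilon)}$. Markov's inequality gives
$$P(\text{accept})\le e^{-c_0n}+e^{-s(A-B-2\varepsilon)}.$$
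Both terms are $o(\beta_n)$, the second by (C.1).

**Producer's risk.** By (B.2), the budget is exhausted with probability $o(1)$. Let $\Delta_j=U_{(j+1)}-U_{(j)}$, and let $f_j$ be the maximum of $f$ within distance $2n^{-1/3}$ of $j/n$. With probability tending to one, $\max_j|U_{(j)}-j/n|\le n^{-1/3}$. On this event and for large $n$, every good lot has $S_j\ge\Delta_j/f_j$ for all $j<r$. Hence
$$I_j\le I_j'=\mathbf 1\{\Delta_j\le f_jV_j\}.$$

Any $i$ of these uniform spacings have joint density at most $n^i$. So for every set $J$ of indices,
$$E\prod_{j\in J}I_j'\le\prod_{j\in J}\pi_j,\qquad\pi_j=nf_jEV_j=\frac{s\,f_j\,\tau(j/n)}{n}.$$
Let $t>0$. Expanding the product $\prod_j\{1+(e^{tw(j/n)}-1)I_j'\}$ gives
$$E\exp\Big(t\sum_jw(j/n)I_j'\Big)\le\exp\Big\{s\int_0^q\tau f\,(e^{tw}-1)\,du+o(s)\Big\}.$$
For small $t$ the integral is less than $t(B+\varepsilon)$. Therefore $P\{Y>s(B+\varepsilon)\}\to0$ uniformly over good lots.

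Thus $W_n^*\le\log(1/\beta_n)/\eta$ for all large $n$.

### C.2. Lower bound

We use a change of measure, as in Chernoff [5]. Regard $a$ and $b$ as functions of $y=-\log(1-u)$, and extend them as constants beyond $y_p=-\log(1-p)$.

Let $P$ correspond to the lot whose normal-stress life agrees with $F_*$ up to $\xi$ and has constant hazard rate $a(y_p)$ afterwards. This lot is good. Let $P'$ correspond to the lot with normal-stress hazard rate $b(y)$ at cumulative hazard $y$. This lot is bad, by (4). Give both lots the same exponential $F_1$.

Fix $\eta>\eta_*$. Suppose that, for infinitely many $n$, some plan with budget $W=\log(1/\beta_n)/\eta$ meets both risks. Let $y(t)$ and $y'(t)$ be the cumulative hazards that the observed stress history produces in the two lots. Let $N(t)$ be the number of survivors.

At high stress the two failure intensities coincide. By the likelihood formula for counting processes [1], the log likelihood ratio of $P$ to $P'$ at the end of the test is
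$$\Lambda=M+\int_{\text{normal}}\ell\big(a(y(t)),b(y'(t))\big)N(t)\,dt .$$
Here $M$ is the integral of $\log\{a(y)/b(y')\}$ against the $P$-compensated process of normal-stress failures. Since $a(y)\log^2\{a(y)/b(y')\}$ is bounded, $EM^2=O(W)$.

With probability tending to one, at least $c_1n$ thresholds lie beyond $y_p+1$, where $c_1=e^{-y_p-2}$. On this event, the time at normal stress before $y$ reaches $y_p+1$ is at most $W/(c_1n)=o(1)$. The functions $y$ and $y'$ grow equally at high stress, and at bounded rates at normal stress. So $|y-y'|=o(1)$ up to that moment, and the integrand $\ell$ is $\eta_*+o(1)$ by uniform continuity. Afterwards both $y$ and $y'$ exceed $y_p$, and $\ell=\eta_*$.

Hence $P(\Lambda\le\eta'W)\to1$ for any fixed $\eta'\in(\eta_*,\eta)$. It follows that
$$\beta_n\ge P'(\text{accept})\ge e^{-\eta'W}P(\text{accept},\ \Lambda\le\eta'W)\ge(1-\alpha-o(1))\,\beta_n^{\eta'/\eta}.$$
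This is impossible as $\beta_n\to0$. Thus $W_n^*\ge\log(1/\beta_n)/\eta$ for all large $n$. $\square$

## Appendix D. Proof of Theorem 5.2

### D.1. Lower bound

Fix any $F_1$, and measure damage by the age $Q_*(u)$. Fix $\pi\in(0,L/\xi)$ and $\delta>0$ with $(\pi+\delta)\xi<L$.

Cut $[0,\xi]$ into cells by a grid of mesh $d$ with a uniform random shift. Mark the first cell, and mark each other cell independently with probability $\pi$. Define a random quantile function by $dQ_0=\delta\,dQ_*$ on unmarked cells and $dQ_0=dQ_*$ elsewhere. As $d\to0$, the marked length tends to $\pi\xi$ in probability. So the probability $e(d)$ that the lot $(F_0,F_1)$ is not bad tends to zero.

Run the plan on the good lot $(F_*,F_1)$, independently of the grid and the marks. With probability $1-o(1)$, at least $n(1-p)/2$ thresholds exceed $p$. The ages in $[0,\xi]$ traversed at normal stress then have total length at most $2W_n/\{n(1-p)\}=o(1)$. They form at most $k$ intervals, together with possibly one more that starts at $0$.

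For fixed $d$, these intervals contain a grid point with probability $o(1)$. If they contain none, each lies in a single cell. All of them then lie in marked cells with conditional probability at least $\pi^k$. In that case the run on $(F_0,F_1)$, with the same thresholds and randomization, is identical to the run on $(F_*,F_1)$.

The consumer's risk $\beta$ of the plan therefore satisfies
$$\beta+e(d)\ge\pi^k\,(1-\alpha-o(1)),$$
uniformly over the plans considered. Let $n\to\infty$, then $d\to0$, and then $\pi\uparrow L/\xi$.

### D.2. Upper bound

For $k=0$, accept with probability $1-\alpha$. For $k\ge1$, fix $0<\delta<\min(\alpha,p/2)$ and an integer $J$.

Let block $i$ run from failure $(i-1)J$ to failure $iJ$. Use only the blocks with $(i-1)J/n\ge\delta$ and $iJ/n\le p-\delta$. The nominal and actual normal-stress lengths of block $i$ are
$$t_i=Q_*(iJ/n)-Q_*((i-1)J/n),\qquad T_i=Q_0(U_{(iJ)})-Q_0(U_{((i-1)J)}).$$
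Then $\sum_it_i\to\xi_\delta=Q_*(p-\delta)-Q_*(\delta)$.

Draw $k$ blocks independently, with probabilities proportional to $t_i$. Use high stress, except that the stress is stepped down at the start of each drawn block. The block *passes* if it is unfinished after time $(1-\delta)t_i$, and the stress is then raised again. Reject as soon as a drawn block fails to pass. If all pass, accept with probability $1-\alpha+\delta$.

This plan makes at most $k$ step-downs. Its TTT is at most $nk\max_it_i=O(1)$, which is below $W_n$ for large $n$.

For a good lot, uniformly in $i$,
$$\frac{T_i}{t_i}\ge(1-o_P(1))\,\frac nJ\big(U_{(iJ)}-U_{((i-1)J)}\big),$$
because $Q_*'$ is continuous and positive on $[\delta/2,p]$. The last factor has mean $n/(n+1)$ and variance at most $1/J$. For large fixed $J$ and large $n$, Chebyshev's inequality shows that all drawn blocks pass with probability at least $1-\delta$. The lot is then accepted with probability at least $(1-\delta)(1-\alpha+\delta)\ge1-\alpha$.

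With probability $1-o(1)$, all the blocks end before damage $p$. For a bad lot this implies $\sum_iT_i\le L$. The blocks with $T_i>(1-\delta)t_i$ then have total nominal length at most $L/(1-\delta)$. The draws are independent of the thresholds, so, uniformly over bad lots,
$$P(\text{accept})\le(1-\alpha+\delta)\Big(\frac{L}{(1-\delta)\xi_\delta}\Big)^k+o(1).$$
Let $n\to\infty$ and then $\delta\downarrow0$. $\square$
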